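# Adversarial Learning without Implicit Gradients: Fractional Dynamics, Exact Rates, and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel models of adversarial learning replace the adversary by a tractable lower-level problem. Practical methods then drop the implicit gradient, the term that differentiates through the lower-level solution. We determine what this costs.

Suppose the lower-level solution perturbs the parameters through an unknown $\theta$-Lipschitz map with $\theta<1$, and put $\alpha=\frac2\pi\arccos\theta$. The optimal dimension-free error after $T$ gradient evaluations has order $T^{-\alpha/2}$ for Lipschitz convex losses and $T^{-\alpha}$ for smooth convex–concave games. It has order $T^{-1-\alpha}$ for smooth convex losses with an affine lower-level solution. The upper and lower bounds match up to factors depending only on $\theta$.

All upper bounds come from one iteration, which takes its gradient step from a power-law average of past iterates. The same iteration has regret $O(T^{1-\arccos(\theta)/\pi})$ against all $\theta$-contractions simultaneously, and this is minimax optimal. The optimal regret is $T/\log^{2+o(1)}T$ at $\theta=1$ and is linear for $\theta>1$.

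## 1 Introduction

In many adversarial learning methods, an adversary responds to the current parameters, and the learner takes a gradient step with that response held fixed. Sharpness-Aware Minimization (SAM) [11] is a standard example. Liu, Liu, Mao, Yao and Zhang [17] model such methods as bilevel problems with a simple lower level. They argue that ignoring the derivative of the response sacrifices accuracy, and they ask how accuracy and computational cost can be balanced.

**The Discarded Term.** For a response $\delta^*(\omega)$, the gradient of $L(\omega+r\delta^*(\omega))$ is
$$
\nabla L(\omega+r\delta^*(\omega))+r\,D\delta^*(\omega)^\top\nabla L(\omega+r\delta^*(\omega)).
$$
We call the first term the *direct gradient* and the second the *implicit gradient*. The second requires differentiating through the lower-level problem.

**Difficulties without the Implicit Gradient.** The direct gradient is generally not the gradient of any function. For a nonsmooth loss, its error need not vanish near a solution. In a game, an arbitrarily weak response can turn cycling into divergence. Failure of a particular method, however, says little about what a better method could do with the same information. This leads to our question:

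*What is the best accuracy that any method can reach with $T$ direct gradients?*

**Contributions.** The answer is governed by the sensitivity $\theta$ of the response, through
$$
\alpha=\tfrac2\pi\arccos\theta\in(0,1].
$$

*Algorithm.* We give a single-loop, Hessian-free iteration of fractional order $\alpha$. Its regret bound holds for all $\theta$-contractions at once, in any dimension (Theorem 4.1).

*Complexity.* We prove matching upper and lower bounds for three problem classes (Theorem 4.3 and Table 1). Dropping the implicit gradient worsens the exponent for every $\theta>0$, but convergence remains polynomial for every $\theta<1$.

*Regret.* We determine the dimension-free minimax regret against $\theta$-Lipschitz deviations for every $\theta\ge0$, up to a $(\log\log T)^2$ factor at $\theta=1$ (Theorem 4.4).

Table 1: Optimal number of direct gradients for accuracy $\varepsilon$.

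| Class | $\theta=0$ (classical) | General $\theta<1$ | $\theta=1/2$ |
|---|---|---|---|
| Lipschitz convex | $\varepsilon^{-2}$ | $\varepsilon^{-\pi/\arccos\theta}$ | $\varepsilon^{-3}$ |
| Smooth convex–concave | $\varepsilon^{-1}$ | $\varepsilon^{-\pi/(2\arccos\theta)}$ | $\varepsilon^{-3/2}$ |
| Smooth convex, affine response | $\varepsilon^{-1/2}$ | $\varepsilon^{-\pi/(\pi+2\arccos\theta)}$ | $\varepsilon^{-3/5}$ |

## 2 Related work

**Bilevel Adversarial Learning.** Bilevel models have been proposed for adversarial training [30] and for SAM and generative models [17]. Wen, Ma and Li [25] show that dropping the implicit term changes the notion of sharpness that SAM favors. Jacobian-free backpropagation [12] drops a related factor and gives conditions under which a descent direction remains. These works do not determine the oracle complexity of doing so. At $\theta=0$, our rates are the classical ones [22, 23, 28].

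**Regret against Deviations.** Gradient descent has $O(\sqrt T)$ regret against proximal maps and suitable gradient fields [1, 5, 6]. These deviations have symmetric Jacobians. Bounds for general linear deviations depend polynomially on the dimension [9]. General swap-regret reductions use a number of rounds exponential in $1/\varepsilon$ [8, 24]. We know of no earlier dimension-free polynomial rate against all contractions. Our lower bound shows that the $\sqrt T$ rate is lost once symmetry is dropped.

**Techniques.** Our weights are the Grünwald–Letnikov weights of fractional calculus [18]. Fractional dynamics are known to enlarge the stability sector of linear systems [21]. Spectral shapes [3] and power-law step sizes [27] have been used to accelerate games. Our nonlinear argument combines the contraction property and the sector condition of Dirichlet forms [19], in the spirit of frequency-domain stability theory [29].

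We also use the reflected gradient step [20], recursive regularization [2], and acceleration by online-to-batch conversion [7, 15]. The lower bounds place classical chain functions [22, 23] in a new geometry. They use a projection estimate of Helson–Szegő type [14] and random hiding of coordinates as in [26].

## 3 From the Bilevel Model to Contractions

### 3.1 Preliminaries: The Model and the Oracle

Consider
$$
\min_\omega\ \Phi(\omega):=L(h(\omega)),\qquad h(\omega)=\omega+C\delta^*(\omega),\qquad \delta^*(\omega)=\arg\min_{\delta\in\mathcal C}L_{\rm low}(\omega,\delta),\tag{1}
$$
where $C$ is linear. SAM has $C=rI$. The problem has *sensitivity* $\theta$ if $\omega\mapsto C\delta^*(\omega)$ is $\theta$-Lipschitz. For $\theta<1$, Banach's fixed-point theorem shows that $h$ is a bijection. Moreover,
$$
\langle h(z)-h(z'),z-z'\rangle\ge(1-\theta)\|z-z'\|^2,\qquad \|h(z)-h(z')\|\le(1+\theta)\|z-z'\|.\tag{2}
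$$

We study three classes.

- **(N)** $L$ is convex and $G$-Lipschitz, and $F(\omega)\in\partial L(h(\omega))$. The error of an output $\hat\omega$ is $\Phi(\hat\omega)-\min\Phi$.
- **(G)** The vector $\omega$ contains the parameters of a minimizing and a maximizing player. The loss $L$ is convex–concave, its field $V=(\nabla_1L,-\nabla_2L)$ is $\ell$-Lipschitz, and $F=V\circ h$. The error is $\|F(\hat\omega)\|$.
- **(S)** $L$ is convex with $\ell$-Lipschitz gradient, $\delta^*$ is affine, and $F=\nabla L\circ h$. The error is as in (N).

In each class, we assume that $h(\omega^*)$ is a minimizer or saddle point of $L$ for some $\|\omega^*\|\le R$.

A call to the *direct oracle* at $\omega$ returns $\Phi(\omega)$ and $F(\omega)$. It does not return $h(\omega)$. This restriction matters, because a method that can evaluate $h$ can invert it and work directly with $L$. The lower-level problem itself may be known: our affine hard instances can be written with $\delta^*(\omega)=\omega$ and an unknown coupling $C$ in the upper-level loss.

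### 3.2 Two Examples

**Regularized SAM.** For a fixed anchor $\bar\delta$, the Moreau-envelope response of [17] is $\operatorname{Proj}_{\mathcal C}(\bar\delta+\gamma\nabla L(\omega))$. Its sensitivity is at most $r\gamma\ell$. The normalized response $\nabla L/\|\nabla L\|$ is not Lipschitz and lies outside our model.

**Divergence in a Bilinear Game.** Let $L(u,v)=\langle u,v\rangle$ with $u,v\in\mathbb R^2\cong\mathbb C$. Let $h$ multiply both players' parameters by
$$
p=1-\theta^2+\mathrm i\theta\sqrt{1-\theta^2}.
$$
The sensitivity is $|p-1|=\theta$. The field $F(u,v)=(pv,-pu)$ has the eigenvalue $\mathrm ip$, whose real part is negative for $0<\theta<1$. Thus the flow $\dot z=-F(z)$ is unstable. Descent–ascent, extragradient and optimistic gradient are also unstable for all sufficiently small step sizes.

### 3.3 The Contraction Perspective

In class (N), convexity gives
$$
\Phi(\omega)-\min\Phi\le\langle F(\omega),\omega-\varphi(\omega)\rangle,\qquad \varphi(\omega):=\omega-h(\omega)+h(\omega^*).\tag{3}
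$$
The map $\varphi$ is an unknown $\theta$-contraction. It therefore suffices to make the right side small, on average, for every such map.

Let $Z$ be a closed convex subset of a real Hilbert space, with diameter at most $D$ and normal cones $N_Z$. Call a map $\varphi$ on $Z$ *$\theta$-admissible* if it is $\theta$-Lipschitz and
$$
\langle n,z-\varphi(z)\rangle\ge0\qquad\text{for all }z\in Z,\ n\in N_Z(z).
$$
Every $\theta$-Lipschitz map from $Z$ into itself is admissible.

## 4 Algorithm and Theoretical Results

**Algorithm.** Fix $\theta\in[0,1)$ and define weights by
$$
1-(1-x)^\alpha=\sum_{k\ge1}p_kx^k,\qquad p_1=\alpha,\qquad p_{k+1}=\frac{k-\alpha}{k+1}\,p_k.
$$
They are nonnegative and sum to one. Choose $z_0\in Z$, a vector $g_0$, and $\eta>0$. Set $z_t=z_0$ for $t<0$ and $g_{-1}=g_0$. For $t\ge1$, play
$$
z_t=\operatorname{Proj}_Z\Big(\sum_{k\ge1}p_kz_{t-k}-\eta(2g_{t-1}-g_{t-2})\Big),\tag{4}
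$$
and then receive $g_t$.

At $\theta=0$, this is the reflected gradient method [20]. Each step uses one gradient and one projection. The iterates are stored, and fast convolution computes the first $T$ averages in $O(T\log^2T)$ vector operations [13].

**Convergence Analysis.** The following bound holds for every sequence of vectors $g_t$.

**Theorem 4.1.** *For every $T\ge1$ and every $\theta$-admissible $\varphi$, iteration (4) satisfies*
$$
\sum_{t=1}^T\langle g_t,z_t-\varphi(z_t)\rangle\le\frac{4D^2T^{1-\alpha}}\eta+\frac{32\eta}{\alpha^2}\sum_{t=1}^T\|g_t-g_{t-1}\|^2-\frac{\alpha^2}{32\eta}\sum_{t=2}^T\|z_t-z_{t-1}\|^2.
$$

The choice of $\alpha$ has a simple explanation. A derivative of order $\alpha$ shifts the phase of an oscillation by at most $\alpha\pi/2$. The map $I-\varphi$ rotates a displacement by at most $\arcsin\theta$. Our choice makes these angles sum to $\pi/2$.

**Corollary 4.2.** *Let $\varphi$ be $\theta$-admissible.*

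*(a) Suppose $\|g_t\|\le G$. With $g_0=0$ and $\eta=\alpha D/(6GT^{\alpha/2})$,*
$$
\sum_{t=1}^T\langle g_t,z_t-\varphi(z_t)\rangle\le\frac{46\,GD}{\alpha}\,T^{1-\alpha/2}.
$$

*(b) Let $F$ be any $\ell$-Lipschitz field. Suppose each $g_t$, $t\ge0$, is a conditionally unbiased estimate of $F(z_t)$ with variance at most $\sigma^2$. With $\eta=\min\{\alpha^2/(56\ell),\ \alpha D/(6\sigma T^{\alpha/2})\}$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\langle F(z_t),z_t-\varphi(z_t)\rangle\le\frac{280\,\ell D^2}{\alpha^2T^\alpha}+\frac{62\,\sigma D}{\alpha T^{\alpha/2}}.
$$

**Exact Complexity.** Our main result determines the cost of dropping the implicit gradient.

**Theorem 4.3.** *Fix $\theta\in[0,1)$ and $T\ge1$. For classes (N), (G) and (S), respectively, put*
$$
\varepsilon_T=GR\,T^{-\alpha/2},\qquad \varepsilon_T=\ell R\,T^{-\alpha},\qquad \varepsilon_T=\ell R^2T^{-1-\alpha}.
$$
*There are positive constants $c_\theta,C_\theta$, depending only on $\theta$, with the following properties.*

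1. *In every dimension, a method using at most $T$ direct oracle calls has error at most $C_\theta\varepsilon_T$. The methods for (G) and (S) are deterministic. The method for (N) outputs a random iterate, and its bound holds in expectation.*
2. *In a dimension $O(T)$, every deterministic method using $T$ calls has error at least $c_\theta\varepsilon_T$ on some instance with an affine response.*
3. *For (N) and any $\Lambda\ge1$, the lower bound $c_\theta\varepsilon_T$ also holds for the expected error of randomized methods whose queries and output have norm at most $\Lambda R$. The required dimension is polynomial in $T$ and $\Lambda$.*

In the instances of part 2, $\Phi$ is itself convex or convex–concave. Access to the implicit gradient therefore restores the classical rates on those instances.

**The Threshold at $\theta=1$.** Consider the following game on the unit ball of $\ell_2$. A learner chooses $z_t$, and an adversary then chooses $\|g_t\|\le1$. Let $\mathcal R_T(\theta)$ be the minimax value of
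$$
\mathbb E\sup_\varphi\sum_{t=1}^T\langle g_t,z_t-\varphi(z_t)\rangle,
$$
where $\varphi$ ranges over the $\theta$-Lipschitz self-maps of the ball.

**Theorem 4.4.** *For $0\le\theta<1$,*
$$
\frac{1-\theta}{\sqrt2}\,T^{1-\arccos(\theta)/\pi}\le\mathcal R_T(\theta)\le\frac{92}{\alpha}\,T^{1-\arccos(\theta)/\pi}.
$$
*This lower bound already holds in dimension $T$, with affine maps and an oblivious adversary. For absolute constants $c_1,c_2>0$ and all large $T$,*
$$
\frac{c_1T}{\log^2T}\le\mathcal R_T(1)\le\frac{c_2T(\log\log T)^2}{\log^2T}.
$$
*For every fixed $\theta>1$, $\mathcal R_T(\theta)=\Theta(T)$.*

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

**Remaining Questions.** We do not know whether the rate for (S) is attainable with nonlinear responses. Our lower bounds for (G) and (S) cover deterministic methods only. The algorithms require an upper bound on $\theta$.

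## 5 Applications

### 5.1 General Adversarial Games

Suppose each player of a game runs (4) with its own gradients. Assume each loss is $G$-Lipschitz and $\ell$-smooth in that player's parameters. No convexity or zero-sum structure is needed.

Consider a deviation $z\mapsto(1-s)z+s\varphi(z)$, where $s\in[0,1]$ and $\varphi$ is any $\theta$-contraction of the player's strategy set. By smoothness and Corollary 4.2(a), its average gain over the first $T$ rounds is at most
$$
\frac{46\,sGD}{\alpha T^{\alpha/2}}+\frac{\ell s^2D^2}2.
$$
This gives a local equilibrium guarantee of the kind studied in [1, 5], against an infinite-dimensional family of deviations that need not be gradient fields.

Corollary 4.2(b) also bounds the average of any merit function dominated by $\langle F(z),z-\varphi(z)\rangle$. The map $\varphi$ only needs to exist. Constant maps correspond to the Minty condition. The maps $z^*-\rho F(z)$ correspond to the weak Minty condition [10], for which specialized methods can be faster.

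### 5.2 Losses with Hidden Convexity

Let $f_t=H_t\circ\psi$, where each $H_t$ is convex and differentiable, and $\psi$ is an unknown $C^2$ diffeomorphism of $Z$ onto a convex set. Barakat et al. [4] show that online gradient descent can have linear regret when $\psi$ fails a Hessian compatibility condition.

Put $A(z)=D\psi(z)^{-1}$. For a comparator $z'$, define
$$
\varphi(z)=z-A(z)(\psi(z)-\psi(z')).
$$
Convexity gives $f_t(z)-f_t(z')\le\langle\nabla f_t(z),z-\varphi(z)\rangle$. Differentiation shows that $\varphi$ has Lipschitz constant at most $\theta:=\operatorname{Lip}(A)\operatorname{diam}\psi(Z)$. It is admissible because $\varphi(z)-z$ is the initial velocity of the curve $\psi^{-1}((1-s)\psi(z)+s\psi(z'))$ in $Z$.

If $\theta<1$ and $\|\nabla f_t\|\le G$, iteration (4) therefore has regret at most $46GDT^{1-\alpha/2}/\alpha$. It needs neither compatibility nor access to $\psi$.

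## 6 Conclusion

When the response has sensitivity below one, direct gradients suffice for dimension-free polynomial convergence. Dropping the implicit gradient changes the optimal exponent by an explicit function of that sensitivity. Fractional averaging attains the resulting rates and gives optimal regret against contractions.

## A Convergence Analysis

### Preliminaries

For $a\in[0,1]$, let $q_n(a)=\prod_{j=1}^{n-1}(1+a/j)$. This is the coefficient of $x^{n-1}$ in $(1-x)^{-1-a}$, and
$$
n^a\le q_n(a)\le2n^a.\tag{5}
$$
The lower bound follows from $1+a/j\ge(1+1/j)^a$. For the upper bound, use $1+a/j\le e^{a/j}\le(j/(j-1))^a$ when $j\ge2$.

The tails $b_k=\sum_{j>k}p_j$ have generating function $(1-x)^{\alpha-1}$. Hence
$$
\sum_{k=0}^{T-1}b_k=q_T(1-\alpha)\le2T^{1-\alpha}.\tag{6}
$$

For a sequence indexed by $\mathbb Z$, write $(Sa)_t=a_t-\sum_{k\ge1}p_ka_{t-k}$. The next lemma is the main step in the upper bounds.

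**Lemma A.1.** *Let $a,\tilde a$ be finitely supported sequences such that $\|\tilde a_t-\tilde a_s\|\le\theta\|a_t-a_s\|$ for all $s,t$. Then*
$$
\sum_t\langle(Sa)_t,a_t-\tilde a_t\rangle\ge\frac{\alpha^2}{16}\sum_t\|a_{t+1}-a_t\|^2.
$$

*Proof.* Since $\sum_kp_k=1$,
$$
\mathcal E(a):=\sum_t\langle(Sa)_t,a_t\rangle=\frac12\sum_{k\ge1}p_k\sum_t\|a_t-a_{t-k}\|^2.
$$
The weights are nonnegative, so $\mathcal E(\tilde a)\le\theta^2\mathcal E(a)$.

Let $\hat a(\nu)=\sum_ta_te^{-\mathrm it\nu}$, and let $\int$ denote the average over $\nu\in[-\pi,\pi]$. The Fourier multiplier of $S$ is $m=(1-e^{-\mathrm i\nu})^\alpha$. With
$$
\rho=2\sin(|\nu|/2),\qquad \psi=\alpha(\pi-|\nu|)/2,
$$
we have $|m|=\rho^\alpha$ and $\operatorname{Re}m=|m|\cos\psi\ge\theta|m|$. Parseval's identity gives $\mathcal E(a)=\int\operatorname{Re}m\,\|\hat a\|^2$.

If $\theta>0$, Young's inequality gives
$$
\begin{aligned}
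\sum_t\langle(Sa)_t,\tilde a_t\rangle
&\le\frac\theta2\int|m|\,\|\hat a\|^2+\frac1{2\theta}\int|m|\,\|\hat{\tilde a}\|^2\\
&\le\frac\theta2\int|m|\,\|\hat a\|^2+\frac{\mathcal E(\tilde a)}{2\theta^2}
\le\frac\theta2\int|m|\,\|\hat a\|^2+\frac12\mathcal E(a).
\end{aligned}
$$
Therefore
$$
\sum_t\langle(Sa)_t,a_t-\tilde a_t\rangle\ge\frac12\int\rho^\alpha(\cos\psi-\theta)\|\hat a\|^2.
$$
This also holds for $\theta=0$, when $\tilde a=0$.

Since $\theta=\cos(\alpha\pi/2)$, concavity of the sine gives
$$
\cos\psi-\theta=2\sin\frac{\alpha(2\pi-|\nu|)}4\,\sin\frac{\alpha|\nu|}4\ge2\cdot\frac\alpha2\cdot\frac{\alpha\rho}4.
$$
Finally, $\rho^\alpha\ge\rho/2$ and $\int\rho^2\|\hat a\|^2=\sum_t\|a_{t+1}-a_t\|^2$. □

### Proof of Theorem 4.1

The contraction $\operatorname{Proj}_Z\circ\varphi$ has a fixed point $z^*\in Z$. Then $n=\varphi(z^*)-z^*$ lies in $N_Z(z^*)$, and admissibility gives $-\|n\|^2\ge0$. Thus $\varphi(z^*)=z^*$.

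Set $a_t=z_t-z^*$ for $1\le t\le T$ and $a_t=0$ otherwise. Put
$$
\tilde a_t=\varphi(z^*+a_t)-z^*,\qquad \xi_t=a_t-\tilde a_t,\qquad d_t=g_t-g_{t-1}.
$$
Lemma A.1 applies to $a,\tilde a$. Also $d_0=0$, $\xi_{T+1}=0$, and $\xi_t=z_t-\varphi(z_t)$ for $1\le t\le T$.

For these $t$, the optimality condition for the projection in (4) is
$$
-(Sa)_t+b_{t-1}(z_0-z^*)-\eta(g_t-d_t+d_{t-1})\in N_Z(z_t).
$$
Take the inner product with $\xi_t$, use admissibility, and sum by parts:
$$
\eta\sum_{t=1}^T\langle g_t,\xi_t\rangle\le-\sum_t\langle(Sa)_t,\xi_t\rangle+\sum_{t=1}^Tb_{t-1}\langle z_0-z^*,\xi_t\rangle+\eta\sum_{t=1}^T\langle d_t,\xi_t-\xi_{t+1}\rangle.
$$

Write $W=\sum_{t\in\mathbb Z}\|a_{t+1}-a_t\|^2$. The first term on the right is at most $-\alpha^2W/16$. Since $\|\xi_t\|\le2D$, (6) bounds the second by $4D^2T^{1-\alpha}$. Since $\|\xi_t-\xi_{t+1}\|\le2\|a_t-a_{t+1}\|$, the third is at most
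$$
\frac{32\eta^2}{\alpha^2}\sum_{t=1}^T\|d_t\|^2+\frac{\alpha^2}{32}W.
$$
Divide by $\eta$ and use $W\ge\sum_{t=2}^T\|z_t-z_{t-1}\|^2$. □

### Proof of Corollary 4.2

For (a), substitute $\|d_t\|\le2G$ and the stated step size.

For (b), use $\mathbb E\|d_t\|^2\le3\ell^2\,\mathbb E\|z_t-z_{t-1}\|^2+6\sigma^2$. The step size satisfies $96\eta\ell^2/\alpha^2\le\alpha^2/(32\eta)$. Thus the negative sum in Theorem 4.1 absorbs the movement terms for $t\ge2$, and the movement term for $t=1$ is at most $D^2/\eta$. By unbiasedness,
$$
\sum_{t=1}^T\mathbb E\langle F(z_t),z_t-\varphi(z_t)\rangle\le\frac{5D^2T^{1-\alpha}}\eta+\frac{192\,\eta\sigma^2T}{\alpha^2}.
$$
Substituting $\eta$ proves the claim. □

### Proof of Theorem 4.3, Part 1

Let $\chi=(1+\theta)/(1-\theta)$. Suppose $\|y-\bar z\|\le d$. The contraction
$$
\varphi_{\bar z}(z)=z-h(z)+h(\bar z)
$$
fixes $\bar z$. It maps the ball of radius $\chi d$ about $y$ into itself, because on that ball
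$$
\|\varphi_{\bar z}(z)-y\|\le\theta(\chi d+d)+d=\chi d.\tag{7}
$$

**Class (N).** Run (4) on the ball of radius $\chi R$ about $0$, with $g_0=0$ and $g_t=F(z_t)$. Output a uniformly random one of $z_1,\dots,z_T$. By (3), (7) and Corollary 4.2(a), the expected error is at most $92\chi GR/(\alpha T^{\alpha/2})$.

**Class (G).** Fix $J\ge1$. Set $F_0=F$, $\bar z_0=\omega^*$ and $y_1=0$. For $1\le j\le J$, define
$$
\lambda_j=2^{j-J}\ell,\qquad F_j(z)=F_{j-1}(z)+\lambda_j(z-y_j).
$$
Each $F_j$ is $4\ell$-Lipschitz. Monotonicity of $V$ and (2) give
$$
\langle F_j(z)-F_j(z'),h(z)-h(z')\rangle\ge(1-\theta)\lambda_j\|z-z'\|^2.\tag{8}
$$
For $j=0$, this holds with right side zero. For $j\ge1$, the map $F_j\circ h^{-1}$ is Lipschitz and strongly monotone, so $F_j$ has a zero $\bar z_j$.

We construct the points $y_j$ so that
$$
\|y_{j+1}-\bar z_j\|\le4^{-j}R.\tag{9}
$$
This holds for $j=0$. Assume it holds for $j-1$. Applying (8) to $F_{j-1}$ at $\bar z_j,\bar z_{j-1}$ gives
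$$
\langle\bar z_j-y_j,h(\bar z_j)-h(\bar z_{j-1})\rangle\le0.
$$
Add and subtract $h(y_j)$ and use (2). This yields
$$
\|\bar z_j-y_j\|\le\chi\|\bar z_{j-1}-y_j\|\le\chi4^{1-j}R.
$$

Run (4) for $T_j$ steps with the field $F_j$, on the ball of radius $\chi^24^{1-j}R$ about $y_j$. Let $y_{j+1}$ be the average iterate. By (7), (8), Corollary 4.2(b) and Jensen's inequality,
$$
(1-\theta)\lambda_j\|y_{j+1}-\bar z_j\|^2\le\frac{1120\,\ell\,(2\chi^24^{1-j}R)^2}{\alpha^2T_j^\alpha}.
$$
Hence $T_j=O_\theta(2^{(J-j)/\alpha})$ ensures (9). The total number of calls is $O_\theta(2^{J/\alpha})$.

We have $\|y_{j+1}-y_j\|\le5\chi4^{-j}R$, and therefore $\|y_{J+1}-y_j\|\le7\chi4^{-j}R$. Consequently,
$$
\|F(y_{J+1})\|\le\|F_J(y_{J+1})\|+\sum_{j=1}^J\lambda_j\|y_{J+1}-y_j\|\le11\chi\,2^{-J}\ell R.
$$
Choose the largest $J$ that the budget $T$ allows. If there is none, then $T=O_\theta(1)$ and the output $0$ suffices, since $\|F(0)\|\le2\ell R$.

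**Class (S).** Use the same ball as in (N), with $g_0=0$ and $\eta=\alpha^2/(256\ell)$. Define
$$
A_t=\frac{t(t+1)}2,\qquad \omega_t=\frac1{A_t}\sum_{s=1}^tsz_s,\qquad v_t=F(\omega_t),\qquad g_t=tv_t.
$$
Write $\Delta_t=\Phi(\omega_t)-\min\Phi$. Smoothness and convexity of $L$ give
$$
\begin{aligned}
\Delta_t&\le\langle v_t,h(\omega_t)-h(\omega^*)\rangle-\|v_t\|^2/(2\ell),\\
\Delta_t-\Delta_{t-1}&\le\langle v_t,h(\omega_t)-h(\omega_{t-1})\rangle-\|v_t-v_{t-1}\|^2/(2\ell).
\end{aligned}
$$
Multiply these by $t$ and $A_{t-1}$, respectively, and add them. The second is not needed when $t=1$. Since $h$ is affine,
$$
A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\langle g_t,h(z_t)-h(\omega^*)\rangle-\frac{Q_t}{2\ell},
$$
where $Q_t=t\|v_t\|^2+A_{t-1}\|v_t-v_{t-1}\|^2$.

Also $g_t-g_{t-1}=v_t+(t-1)(v_t-v_{t-1})$, so $\|g_t-g_{t-1}\|^2\le4Q_t$. Sum over $t$ and apply Theorem 4.1 with $\varphi_{\omega^*}$. The terms $Q_t$ cancel, leaving
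$$
\Delta_T\le\frac{4(2\chi R)^2T^{1-\alpha}}{\eta A_T}=O_\theta(\ell R^2T^{-1-\alpha}).\qquad\square
$$

### Upper Bounds in Theorem 4.4

For $\theta<1$, use Corollary 4.2(a) with $G=1$ and $D=2$.

If $\varphi$ is a nonexpansive self-map of the unit ball, then $\theta\varphi$ is a $\theta$-contraction. It differs from $\varphi$ by at most $1-\theta\le2\alpha^2$. Thus, for every $\alpha\in(0,1]$,
$$
\mathcal R_T(1)\le2\alpha^2T+92\,T^{1-\alpha/2}/\alpha.
$$
Take $\alpha=6\log\log T/\log T$. Finally, $\mathcal R_T(\theta)\le2T$ for every $\theta$. □

## B Lower Bounds

### A Common Construction

Fix $n\ge1$, and put $c=1-\theta^2$. Let $E_k=\operatorname{span}(e_1,\dots,e_k)\subset\mathbb R^n$, with $E_0=\{0\}$. Let $N$ be the shift $(Nv)_t=v_{t+1}$, where $v_{n+1}=0$. Define
$$
B=(I-N)^{\alpha-1}=\sum_{k<n}b_kN^k,\qquad \Sigma=\frac{B+B^\top}2,\qquad M=I-N^\top.
$$
Write $\mathbf 1$ for the all-ones vector.

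**Lemma B.1.** *We have $\Sigma\succeq(\sqrt c/2)I$. Let $\Sigma=\Gamma^\top\Gamma$ with $\Gamma$ upper triangular, and set $P=c\,\Gamma^{-\top}B\Gamma^{-1}$. Then:*

1. *$\|I-P\|\le\theta$.*
2. *$\Gamma^\top P$ is upper triangular, and every column of $\Gamma$ has norm one.*
3. *$\|\Gamma^{-\top}\mathbf 1\|^2\le2n^\alpha/c$ and $\|\Gamma\mathbf 1\|^2\ge n^{2-\alpha}/2$.*
4. *$\|\Gamma M\Gamma^\top\|\le2c^{-1/2}$ and $\|M\Gamma^\top\|^2\le8c^{-3/2}$.*

*Proof.* The Toeplitz matrix $B$ has the integrable symbol $(1-e^{\mathrm i\nu})^{\alpha-1}$. Its modulus is at least $1/2$. Its argument has absolute value at most $(1-\alpha)\pi/2=\arcsin\theta$. So its real part is at least $\sqrt c/2$, and its imaginary part is at most $\theta/\sqrt c$ times its real part in absolute value.

The real and imaginary parts give the symmetric and skew parts of $B$. Parseval's identity and Cauchy–Schwarz therefore yield $\Sigma\succeq(\sqrt c/2)I$ and
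$$
\left|v^\top\frac{B-B^\top}2w\right|\le\frac\theta{\sqrt c}\,\|\Gamma v\|\,\|\Gamma w\|.
$$
Thus
$$
\Gamma^{-\top}B\Gamma^{-1}=I+K,\qquad K^\top=-K,\qquad \|K\|\le\theta/\sqrt c.
$$
In particular, $\|I+K\|\le c^{-1/2}$ and $\|(I+K)^{-1}\|\le1$.

(1) Since $K$ is skew, $\|I-P\|^2=(1-c)^2+c^2\|K\|^2\le\theta^4+c\theta^2=\theta^2$.

(2) We have $\Gamma^\top P=cB\Gamma^{-1}$, a product of upper triangular matrices. The diagonal entries of $\Sigma$ equal $b_0=1$.

(3) Put $u=\Gamma^{-\top}\mathbf 1$. Skew symmetry gives
$$
\mathbf 1^\top B^{-1}\mathbf 1=u^\top(I+K)^{-1}u=\|(I+K)^{-1}u\|^2\ge c\|u\|^2.
$$
For a power series $f$, the sum of the entries of $f(N)$ is the coefficient of $x^{n-1}$ in $f(x)(1-x)^{-2}$. Hence $\mathbf 1^\top B^{-1}\mathbf 1=q_n(\alpha)\le2n^\alpha$. Similarly, by (5),
$$
\|\Gamma\mathbf 1\|^2=\mathbf 1^\top B\mathbf 1=\sum_{k=1}^nq_k(1-\alpha)\ge\sum_{k=1}^nk^{1-\alpha}\ge\frac{n^{2-\alpha}}2.
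$$

(4) For $k<n$, split $v=v_-+v_+$ with $v_-\in E_k$ and $v_+\perp E_k$. Since $Bv_-\in E_k$,
$$
\|\Gamma v_+\|^2=v_+^\top Bv_+=v_+^\top Bv\le c^{-1/2}\|\Gamma v_+\|\,\|\Gamma v\|.
$$
Because $\Sigma$ is Toeplitz, $\|\Gamma N^kv\|=\|\Gamma v_+\|$. Thus $\|\Gamma N^k\Gamma^{-1}\|\le c^{-1/2}$. Now $M^\top=(I-N)^\alpha B^{-1}$, so
$$
\Gamma M^\top\Gamma^\top=\Big(I-\sum_{k=1}^{n-1}p_k\Gamma N^k\Gamma^{-1}\Big)(I+K)^{-1}.
$$
Its norm is at most $1+c^{-1/2}\le2c^{-1/2}$. The last claim follows from $\|\Gamma^{-1}\|^2\le2c^{-1/2}$. □

### Proof of Theorem 4.3, Part 2

Take $n=T+1$. For the three classes, use
$$
\begin{aligned}
f_{\rm N}(x)&=\max\Big\{0,\ \max_{1\le j\le n}\Big(1-\frac j{2n}-x_j\Big)\Big\},\\
f_{\rm G}(x,y)&=\langle y,Mx-e_1\rangle,\\
f_{\rm S}(x)&=\tfrac12\|Mx-e_1\|^2.
\end{aligned}
$$
When $f_{\rm N}>0$, select the subgradient $-e_j$ with the least maximizing index $j$. Otherwise select $0$.

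All three functions have the following chain property. If their arguments lie in $E_{t-1}$, with $t\le n$, their selected gradients lie in $E_t$. The point $x=\mathbf 1$ minimizes $f_{\rm N}$ and $f_{\rm S}$, with value zero. The point $(\mathbf 1,0)$ is a saddle point of $f_{\rm G}$.

For a matrix $U\in\mathbb R^{3n\times n}$ with orthonormal columns, define
$$
L(u)=f(\Gamma^\top U^\top u),\qquad h(\omega)=\omega-U(I-P)U^\top\omega.\tag{10}
$$
In (G), apply these linear maps to each player separately. This is an instance of (1), with $L_{\rm low}=\frac12\|\delta-\omega\|^2$, unconstrained $\delta$, and $C=-U(I-P)U^\top$.

By Lemma B.1, the sensitivity is at most $\theta$. We may take $G=1$ in (N), and $\ell=O_\theta(1)$ in (G) and (S). By (2) and Lemma B.1(3), there is a solution of norm at most
$$
R_n=\frac{\sqrt{2/c}}{1-\theta}\,n^{\alpha/2}.\tag{11}
$$

The direct oracle evaluates $f$ and its gradient at $x=\Gamma^\top PU^\top\omega$, and multiplies the gradient by $U\Gamma$. In (G), it also reverses the sign of the second block.

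Treat the output as query $n$, and construct $U$ during the run. After receiving query $t$, choose column $t$ orthogonal to all earlier columns and to every block of the first $t$ queries. There are fewer than $3n$ constraints, so this is possible.

For the final matrix, $U^\top\omega_t\in E_{t-1}$. Since $\Gamma^\top P$ is upper triangular, the corresponding $x$ also lies in $E_{t-1}$. The chain property and triangularity of $\Gamma$ show that answer $t$ depends only on the first $t$ columns. All answers are therefore consistent with one instance.

At the output, $x_n=0$, so $\langle\mathbf 1,Mx-e_1\rangle=-1$. The three errors satisfy
$$
f_{\rm N}(x)\ge\frac12,\qquad \|F(\hat\omega)\|\ge\|\Gamma(Mx-e_1)\|\ge\frac1{\|\Gamma^{-\top}\mathbf 1\|},\qquad f_{\rm S}(x)\ge\frac1{2n}.
$$
Divide them by $GR_n$, $\ell R_n$ and $\ell R_n^2$, respectively. The results are $\Omega_\theta(n^{-\alpha/2})$, $\Omega_\theta(n^{-\alpha})$ and $\Omega_\theta(n^{-1-\alpha})$.

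Replacing $L$ by $aL(\cdot/b)$ and $h$ by $bh(\cdot/b)$, for suitable $a,b>0$, gives any prescribed $G$ or $\ell$, and $R$. This leaves $\theta$ unchanged. □

### Proof of Theorem 4.3, Part 3

Use $f_{\rm N}$ and the loss in (10), again with $n=T+1$. Put $\tau=1/(8n^{3/2})$, and define soft thresholding by
$$
\operatorname{st}(w)_j=\operatorname{sign}(w_j)(|w_j|-\tau)_+.
$$
Replace the response by
$$
h(\omega)=\omega-U(I-P)\operatorname{st}(U^\top\omega).
$$
This has the form (1), with $C=I$ and $L_{\rm low}=\frac12\|\delta-h(\omega)+\omega\|^2$. Its sensitivity is at most $\theta$. Since $h(0)=0$, the bound (11) still holds.

Write $w=U^\top\omega$. The argument of $f_{\rm N}$ is now
$$
x=\Gamma^\top P\operatorname{st}(w)+\Gamma^\top(w-\operatorname{st}(w)).
$$
Each entry of the second term has magnitude at most $\tau\sqrt n=1/(8n)$.

Call query $t$ *quiet* if $|w_s|\le\tau$ for all $s\ge t$. For a quiet query, the first term lies in $E_{t-1}$. Thus $|x_s|\le1/(8n)$ for $s\ge t$. In $f_{\rm N}$, the term with index $t$ is then at least $3/8$ and strictly exceeds every later term.

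Since $\Gamma^\top$ is lower triangular, $x_1,\dots,x_t$ depend only on $w_1,\dots,w_t$ at a quiet query. Its answer is therefore determined by the query and the first $t$ columns of $U$.

Now split the coordinates into $n$ blocks of size
$$
m=\lceil2n^2\Lambda^2R_n^2/\tau^2\rceil.
$$
Choose column $s$ of $U$ uniformly among the basis vectors of block $s$, independently for each $s$.

Consider an auxiliary run that answers query $t$ by setting $w_s=0$ for $s>t$ and maximizing only over indices $j\le t$. In this run, query $t$ is independent of columns $t,\dots,n$. For each $s\ge t$, Markov's inequality gives
$$
\Pr(|w_s|>\tau)\le\frac{\Lambda^2R_n^2}{m\tau^2}.
$$
By a union bound, all $n$ queries are quiet with probability at least $1/2$. On that event, the auxiliary and true runs coincide, and the output has error at least $3/8$. Some fixed $U$ therefore gives expected error at least $3/16$. Rescaling as in part 2 finishes the proof. □

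### Lower Bounds in Theorem 4.4

**The Case $\theta<1$.** Take $n=T$ in Lemma B.1. Let $U$ be diagonal, with independent uniform signs $\epsilon_1,\dots,\epsilon_T$, and set
$$
g_t=U\Gamma e_t.
$$
These are unit vectors, and $g_t$ depends only on the first $t$ signs. For $\bar g=\sum_tg_t$, define
$$
\varphi(z)=U(I-P)Uz-(1-\theta)\frac{\bar g}{\|\bar g\|}.
$$
This is an affine $\theta$-contraction of the unit ball into itself. In higher dimension, first project $z$ onto the first $T$ coordinates.

Since $\Gamma^\top P$ is upper triangular,
$$
\langle g_t,UPUz_t\rangle=\sum_{s\ge t}(\Gamma^\top P)_{ts}\,\epsilon_s(z_t)_s.
$$
This has mean zero, because $z_t$ is independent of $\epsilon_t,\dots,\epsilon_T$. Hence every learner satisfies
$$
\mathbb E\sum_{t=1}^T\langle g_t,z_t-\varphi(z_t)\rangle=(1-\theta)\|\Gamma\mathbf 1\|\ge\frac{1-\theta}{\sqrt2}\,T^{1-\alpha/2}.
$$

**The Case $\theta=1$.** Apply the preceding bound with $\alpha=1/\log T$, and use $1-\cos(\alpha\pi/2)\ge\alpha^2/2$.

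**The Case $\theta>1$.** Lin and Sternfeld [16] prove that every noncompact closed convex subset of a Banach space has a Lipschitz self-map $f$ with $\inf_z\|z-f(z)\|>0$. Apply this to the unit ball of $\ell_2$, and call the infimum $\kappa$.

For sufficiently small $s>0$, the self-map $\varphi=(1-s)I+sf$ is $\theta$-Lipschitz. The adversary $g_t=(z_t-f(z_t))/2$ then forces regret at least $s\kappa^2T/2$. □
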